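\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\begin{document}

\title{The Number of Poor Synchronizers among Networks with a Prescribed Degree Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atay, B\i y\i ko\u{g}lu and Jost asked what proportion of the networks with a given degree distribution synchronize poorly. We answer this for every distribution of finite mean greater than two. Among connected graphs on $n$ labeled vertices whose degrees follow the distribution and lie in its support, consider the fraction with spectral gap at most $\eps$. We determine its logarithm asymptotically, including the leading constant. If the smallest degree is at least three and $\eps=n^{-2\alpha+o(1)}\to0$ with $0\le\alpha<1$, the fraction is $n^{-(\kappa+o(1))/\sqrt\eps}$, where $\kappa$ depends on $\alpha$ and on the distribution. If degree one occurs, it is $n\,e^{-(\kappa+o(1))/\sqrt\eps}$ for $n^{-2}\ll\eps\le\kappa^2/\log^2n$, with an explicit $\kappa$. If the smallest degree is two, the answer also involves the least odd degree. For regular graphs we obtain the count on the extremal scale $\eps\asymp n^{-2}$ as well.
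\end{abstract}

\section{Introduction}

Large networks are commonly sorted by their degree distribution $P$, where $P(k)$ is the share of vertices with $k$ neighbors. When the vertices carry chaotic dynamics and are coupled diffusively, synchronization is limited by another quantity, the spectral gap $\lambda_1$ of the normalized Laplacian \cite{JJ}. Atay, B\i y\i ko\u{g}lu and Jost \cite{ABJ} showed that $P$ does not determine $\lambda_1$. They realize two halves of a degree sequence separately and join them by exchanging a pair of edges, which gives a gap of at most about $4/m$ in a graph with $m$ edges. They then asked how many realizations of a distribution are poor synchronizers, and left the question open. Its answer measures how far a statistical prediction based on $P$ can be trusted.

Much has since been learned about typical and about extremal realizations. A random regular graph has a gap bounded away from zero, and small subgraphs produce outlying eigenvalues with polynomially small probability \cite{Friedman,CGTV}. With vertices of degree one or two, mixing times of order $\log^2n$ appear \cite{FR,BKW,ARY}. In the same vein, the eigenvalue density of Erd\H{o}s--R\'enyi graphs has a stretched exponential tail at zero, with exponent $1/2$ \cite{KKM,HMT}. At the other end, the smallest gap of a regular graph, which has order $n^{-2}$, was recently determined \cite{AG1,AG2,Zhu}. These results do not count the graphs in between, where the threshold $4/m$ lies.

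Here we carry out this count. Let $P$ have finite mean greater than two and smallest degree $\delta$, and consider degree sequences that follow $P$ and use only degrees in its support. Power laws with any exponent above two are allowed. Let $F_n(\eps)$ be the fraction of connected realizations with $\lambda_1\le\eps$. We prove that
\[
F_n(\eps)=n^{-(\kappa+o(1))/\sqrt\eps}\quad(\delta\ge3),\qquad
F_n(\eps)=n\,e^{-(\kappa+o(1))/\sqrt\eps}\quad(\delta=1).
\]
The first formula holds for $\eps=n^{-2\alpha+o(1)}\to0$ with $0\le\alpha<1$, and the second for $n^{-2}\ll\eps\le\kappa^2/\log^2n$. For $\delta=2$ the second formula acquires a further term when odd degrees occur. In every case the constant has the form $\kappa=\int\sqrt{\psi(\theta)/\theta}\,d\theta$. It is explicit when $\delta\le2$, when $\delta$ is odd, and for regular graphs. Otherwise $\psi$ is an infimum over finite graphs. For instance, the cubic graphs with $\lambda_1\le4/m$ make up a fraction
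\[
n^{-\left(\frac{\pi+2}{16}+o(1)\right)\sqrt n}
\]
of all connected cubic graphs.

The proof shows that a small gap is typically caused by a set of about $\eps^{-1/2}$ vertices, which behaves like a vibrating string with one fixed end. Mass and electrical resistance both cost entropy, and we find the cheapest string with a given frequency. It follows in particular that networks made of two weakly joined halves are exponentially rare even among the poor synchronizers.

\section{Degree sequences and their connected realizations}

Throughout, $P$ is a probability distribution on the positive integers with mean $2<\bar d<\infty$, and $\delta$ is the least element of its support. For a sequence $\mathbf d$ of positive integers with even sum $2m$, let $n_k$ be the number of entries equal to $k$, and put $\|\mathbf d-\mathbf d'\|=\sum_kk|n_k-n_k'|$. For a vertex set $S$, we write $\vol S=\sum_{v\in S}d_v$ and denote by $\partial S$ the set of edges leaving $S$. We call $S$ connected if it induces a connected graph. The cycle rank of a connected graph is $|E|-|V|+1$. The letters $c,C$ denote positive constants independent of $n$.

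\begin{description}
\item[Definition.] A family of sequences $\mathbf d$, indexed by $n\to\infty$, is \emph{close to $P$} if $\sum_kk|n_k-nP(k)|=o(n)$. It \emph{has distribution $P$} if, in addition, $\mathbf d$ has $n$ entries and all of them lie in the support of $P$.
\end{description}

If $\mathbf d$ is close to $P$, any $o(n)$ vertices have volume $o(n)$. Hence in any realization only $o(n)$ edges lie within a bounded distance of a given vertex. Also, an estimate proved for every family close to $P$ holds uniformly over all sequences within a prescribed distance $o(n)$ of $\mathbf d$, as one sees by taking the worst sequence for each $n$.

We give each vertex $d_v$ labeled half-edges and regard a graph as a pairing of the half-edges. Let $W(\mathbf d)$ be the number of pairings that form a connected simple graph, and let $G$ be a uniformly random such pairing. The proof of Lemma~\ref{lem:local} shows that $W(\mathbf d)>0$ for large $n$. Each labeled realization comes from $\prod d_v!$ pairings, so $G$ is a uniform connected realization. We begin with rough estimates obtained by the switching method (see \cite{Wormald}).

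\begin{lemma}\label{lem:rough}
Let $\mathbf d$ and $\mathbf d'$ be close to $P$.

(a) If $\Gamma$ is a set of $o(n)$ pairs of half-edges, then $\Pr(\Gamma\subset G)\le(C/n)^{|\Gamma|}$.

(b) $W(\mathbf d')=W(\mathbf d)\,n^{m'-m}\,e^{O(\|\mathbf d-\mathbf d'\|)}$.
\end{lemma}

\begin{proof}
Since $\bar d>2$, a connected realization has at least $cn$ edges that are not bridges.

(a) Let $xy\in\Gamma\subset G$. Choose a non-bridge $uv\notin\Gamma$ at distance at least two from $xy$. Replacing $xy,uv$ by $xu,yv$ or by $xv,yu$ gives a simple graph, and at least one of these two graphs is connected. The result determines $G$ and $uv$. Thus $cn\Pr(\Gamma\subset G)\le\Pr(\Gamma-xy\subset G)$, and we iterate.

(b) By symmetry it suffices to bound $W(\mathbf d')$ from below. We can pass from $\mathbf d$ to $\mathbf d'$ in $O(\|\mathbf d-\mathbf d'\|)$ steps, each adding or deleting two half-edges $x,y$, where vertices of degree zero are ignored. To add $x,y$, cut a distant non-bridge and pair its ends with them. This multiplies $W$ by at least $cn$.

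To delete $x,y$, mark them, and mark one further half-edge at each of their vertices that survives. Cut all edges containing one of the $a\le4$ marked half-edges. This also frees $b\le a$ unmarked half-edges. After $x,y$ are discarded there are $a+b-2$ free half-edges, and every component contains one. Some component has $cn$ edges outside a spanning tree. Cut $(a+b-2)/2$ of these, far from each other and from the free half-edges, and pair their ends with the free half-edges. The result is connected and simple, and it arises in $O(n^b)$ ways. So $W$ is multiplied by at least $cn^{(a+b-2)/2-b}\ge c/n$.
\end{proof}

Connectedness changes the local structure of a graph with leaves. To describe the change, define $\xi\in[0,1)$ by
\[
P(1)=\sum_{k\ge3}kP(k)\frac{\xi+\dots+\xi^{k-2}}{1+\xi+\dots+\xi^{k-1}} .
\]
The right side increases strictly on $[0,1]$, because $(\xi^j+\xi^{k-1-j})/(1+\xi^{k-1})$ does for $0<j<k-1$. It runs from $0$ to $\sum_{k\ge3}(k-2)P(k)>P(1)$. So $\xi$ is well defined, and $\xi=0$ exactly when $\delta\ge2$. Put
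\begin{equation}\label{eq:phi}
q_k=\frac{kP(k)}{\bar d}\,\frac{1-\xi^2}{1-\xi^k},\qquad
\phi(t)=\sum_kq_kt^{k-1},\qquad \mu=\frac{2m}{1-\xi^2}.
\end{equation}
The equation for $\xi$ gives $\phi(1)=1$, and then $\sum q_k(1-\xi^k)=1-\xi^2$ gives $\phi(\xi)=\xi$. Let $\hat P(k)$ be the distribution proportional to $P(k)/(1-\xi^k)$. Let $\mathcal T$ be the branching tree whose root has degree distribution $\hat P$ and whose other vertices have degree distribution $(q_k)$. Each branch of $\mathcal T$ is finite with probability $\xi$. Hence, given that $\mathcal T$ is infinite, the degree of its root has distribution $P$.

A property of a vertex is \emph{local} if it depends only on a ball of fixed radius. The next proof regards a connected graph as a giant component. This is a known device \cite{CMS}, and we recall its use for prescribed degrees by Bell, Donderwinkel and van der Hofstad.

\begin{lemma}\label{lem:local}
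Let $\mathbf d$ be close to $P$. For every $\eta>0$ and every local property there is $c>0$ such that, for large $n$, the following hold with probability at least $1-e^{-cn}$.

(a) The fraction of vertices of $G$ with the property is within $\eta$ of the probability that the root of $\mathcal T$ has it, given that $\mathcal T$ is infinite.

(b) Every set $S$ with $\eta n\le\vol S\le m$ has $|\partial S|\ge cn$.
\end{lemma}

\begin{proof}
Put $\hat n=n/\Pr(|\mathcal T|=\infty)$. Let $\hat G$ be an unrestricted uniform pairing with degree counts $\hat n_k$, and let $\Delta=\sum k|\hat n_k-\hat n\hat P(k)|$. We use two results of Bollob\'as and Riordan \cite[Theorems 2 and 11, Sections 5 and 6]{BR}. First, for each $\eta$ there is $c_0>0$ such that, if $\Delta\le c_0n$, then except with probability $e^{-c_0n}$ the largest component of $\hat G$ has $n\pm\eta n$ vertices and satisfies (a), and the other components have at most $\eta n$ vertices each. Second, if $\Delta=o(n)$, then $\hat G$ is simple with probability $e^{-o(n)}$.

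Take $\Delta=o(n)$ and let the tolerance tend to zero slowly. With probability $e^{-o(n)}$, the graph $\hat G$ is simple, its largest component has degrees close to $P$, and the other components have $o(n)$ vertices each. The largest component has only $e^{O(\sqrt n)}$ possible degree counts. So the degrees can be split as $\mathbf d'\cup\mathbf d''$, with $\mathbf d'$ close to $P$, in such a way that
\[
\prod_k\binom{n_k'+n_k''}{n_k''}\;\frac{W(\mathbf d')\,U}{(2m'+2m''-1)!!}\ge e^{-o(n)},
\]
where $U$ counts the simple pairings of $\mathbf d''$ with small components. Now replace $\mathbf d'$ by $\mathbf d$. The fraction changes by a factor $e^{o(n)}$, by Lemma~\ref{lem:rough}(b). So does the product: this holds for each fixed $k$, and the logarithm of the factors with $k>K$ is at most the number of vertices of degree above $K$.

Thus, for the pairing $\hat G$ of $\mathbf d\cup\mathbf d''$, there is an event of probability $e^{-o(n)}$ given which the largest component is distributed as $G$ and the others are small. This proves (a).

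If (b) fails, then deleting at most $cn$ edges of $\hat G$ leaves no component with more than $(1-\eta')n$ vertices, where $\eta'>0$ depends only on $\eta$ and $P$. Take $c_0$ for the tolerance $\eta'/2$, and fix the set of deleted half-edges. Given that these are paired among themselves, the rest is a uniform pairing, with $\Delta\le c_0n$ if $c$ is small. It therefore lacks such a component with probability at most $e^{-c_0n}$. For small $c$ there are at most $e^{c_0n/2}$ sets to consider.
\end{proof}

For subgraphs that are nearly trees with few outgoing edges, we can now make Lemma~\ref{lem:rough}(a) precise.

\begin{lemma}\label{lem:sharp}
Let $\mathbf d$ have distribution $P$. Let the partial pairing $\Gamma$ form a connected simple graph of cycle rank $u$ on a set $S$ of volume $M=o(n)$, leaving $b\ge1$ half-edges of $S$ unpaired. Then
\[
\Pr(\Gamma\subset G)\le e^{o(M)}C^{b+u}Z(\Gamma),\qquad
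Z(\Gamma)=\mu^{-|\Gamma|}\prod_{v\in S}(1-\xi^{d_v})^{-1}.
\]
\end{lemma}

\begin{proof}
Suppose first that $\delta=1$. For a sequence close to $P$, let $r_j$ be the probability that a given half-edge $x$, at a vertex $v$ of degree $j\ge2$, is paired with a given leaf. This is the factor by which $W$ changes when $x$ and the leaf are deleted. We claim that
\begin{equation}\label{eq:r}
r_j\le(1+o(1))\frac{1-\xi^{j-1}}{\mu(1-\xi)(1-\xi^j)}
\end{equation}
uniformly in all $j$ not exceeding the supremum of the support.

Fix $k$ in the support. By Lemma~\ref{lem:local}(a) and symmetry, $i<k$ given half-edges at a vertex of degree $k$ all lead to leaves with probability tending to $q_1^i(1-\xi^{k-i})/(1-\xi^k)$. For $j\le k$, apply this to the sequence obtained by adding $k-j$ half-edges at $v$ and $k-j$ leaves. Dividing the case $i=k-j+1$ by the case $i=k-j$ gives $n_1r_j\to q_1(1-\xi^{j-1})/(1-\xi^j)$. This is (\ref{eq:r}), since $n_1\sim\mu(1-\xi)q_1$.

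If the support is unbounded, we must also treat $j>k$. Suppose $x$ is paired with the leaf, and choose a vertex $w$ of degree $k$ at distance at least three from $v$. For at least $k-1$ of the half-edges $y$ at $w$, some path from $w$ to $v$ avoids $y$. Exchanging the partners of $x$ and $y$ then preserves connectedness and simplicity, and the result determines the original graph and $y$. Hence $(k-1)r_j\le(1+o(1))kr_k$. Since $k$ can be arbitrarily large, the claim follows.

Now let $\delta$ be arbitrary. We reduce $\Gamma$ and the degree sequence by two operations that preserve $b$ and $u$. The first deletes a leaf of $S$ together with the half-edge paired to it. The second applies to three consecutive vertices of degree two all of whose half-edges are paired in $\Gamma$, and suppresses the middle one. Each operation is a bijection from the connected realizations containing $\Gamma$ to those containing the reduced pairing $\Gamma'$. So the ratio of the two probabilities is $W(\mathbf d')/W(\mathbf d)$. This ratio is at most $(1+o(1))Z(\Gamma)/Z(\Gamma')$. For the first operation this is (\ref{eq:r}). For the second, subdividing an arbitrary edge gives $W(\mathbf d)\ge2(m-1)W(\mathbf d')$, while $\mu(1-\xi^2)=2m$.

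After at most $M$ steps no operation applies. Either one vertex remains, or there are no leaves. In the latter case $\sum_S(d_v-2)=b+2u-2$ shows that the vertices having degree at least three or an unpaired half-edge have total volume $O(b+u)$. The other vertices form paths of at most two vertices between them. So $O(b+u)$ pairs remain, and Lemma~\ref{lem:rough}(a) completes the proof.
\end{proof}

\section{Networks with small spectral gap}

Consider the coupled maps
\[
x_i(t+1)=\Phi(x_i(t))+\frac{\gamma}{d_i}\sum_{j\sim i}\big[\Phi(x_j(t))-\Phi(x_i(t))\big].
\]
A synchronous orbit with Lyapunov exponent $\chi>0$ has transverse exponents $\chi+\log|1-\gamma\lambda_i|$, where $\lambda_1\le\lambda_2\le\cdots$ are the nonzero eigenvalues of the normalized Laplacian \cite{JJ}. These exponents can all be negative only if $\gamma\lambda_1>1-e^{-\chi}$. As in \cite{ABJ}, a poor synchronizer is therefore a graph with small $\lambda_1$, and we study
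\[
F_n(\eps)=\Pr(\lambda_1(G)\le\eps).
\]
We always write $s=\eps^{-1/2}$. For a function $h$ on the vertices let
\[
\cE(h)=\sum_{uv\in E}(h(u)-h(v))^2,\qquad\|h\|^2=\sum_vd_vh(v)^2,\qquad\cQ(h)=\cE(h)/\|h\|^2 .
\]
If the support of $h$ has volume $o(m)$, subtracting the mean gives $\lambda_1\le(1+o(1))\cQ(h)$. Conversely, the positive and negative parts of an eigenfunction for $\lambda_1$ satisfy $\cQ\le\lambda_1$ \cite[Chapter 2]{Chung}.

\begin{description}
\item[Definition.] Fix $K$ and let $s\to\infty$. A \emph{trap} is a nonzero function $h\ge0$ that vanishes somewhere, has support of volume at most $Ks$, and satisfies $\cQ(h)\le(1+o(1))s^{-2}$.
\end{description}

\begin{lemma}\label{lem:trap}
Let $\mathbf d$ be close to $P$, let $K$ be fixed, $s\to\infty$ and $N=o(n)$. There is $\eta_n\to0$ such that, outside an event of probability $e^{-N}$, the inequality $\lambda_1(G)\le s^{-2}$ implies that $G$ has a trap or a connected set $S$ with
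\begin{equation}\label{eq:bad}
Ks\le\vol S\le\eta_nn,\qquad|\partial S|\le s^{-1/2}\vol S .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:local}(b) with $\eta_n\to0$ so slowly that $cn\ge\max(N,ms^{-1/2})$. If no set satisfies (\ref{eq:bad}), we may then assume that $|\partial S|\ge s^{-1/2}\vol S$ for all connected $S$ with $Ks\le\vol S\le m$.

Take $f\ge0$ with $\cQ(f)\le s^{-2}$ and support of volume at most $m$. Let $A_t$ be the union of the components of $\{f>t\}$ of volume at least $Ks$, and $A_t'$ the union of the other components. Write $f=g+h$, where
\[
g=\int_0^\infty1_{A_t}\,dt,\qquad h=\int_0^\infty1_{A'_t}\,dt .
\]
If $u\sim v$ and $f(u)\ge f(v)$, then every such component containing $v$ contains $u$. So $g(u)\ge g(v)$ and $h(u)\ge h(v)$, whence $\cE(g),\cE(h)\le\cE(f)$. The sets $A_t$ decrease in $t$ and are the level sets of $g$. Cheeger's argument gives
\[
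s^{-1/2}\|g\|^2\le\sum_{uv\in E}|g(u)^2-g(v)^2|\le\sqrt{2\cE(g)}\,\|g\| .
\]
Thus $\|g\|\le\sqrt{2/s}\,\|f\|$ and $\cQ(h)\le(1+o(1))s^{-2}$.

Two components of level sets of $f$ are either nested, or disjoint and nonadjacent. Hence each component of the support of $h$ has volume below $Ks$. The restriction of $h$ to one of them is a trap.
\end{proof}

We compare traps with strings in the sense of Krein \cite{Krein}. A \emph{string} is an interval starting at $0$ and divided into pieces of lengths $R_1,\dots,R_J>0$. The $j$th piece carries a mass $M_j\ge0$ with constant density $\rho=M_j/R_j$, and there is an \emph{end mass} $M_0\ge0$ at $0$. Its eigenvalue is
\[
\Lambda=\min\frac{\int f'^2}{M_0f(0)^2+\int\rho f^2},
\]
taken over functions vanishing at the right endpoint. Let $\psi\ge0$ be continuous and nonincreasing on $[0,\theta_*]$, with $\psi(0)>0$, and define
\begin{equation}\label{eq:kappa}
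\kappa=\int_0^{\theta_*}\sqrt{\frac{\psi(\theta)}{\theta}}\,d\theta,\qquad
\cI(M,R)=\max_{0\le\theta\le\theta_*}\big(\theta M+\psi(\theta)R\big).
\end{equation}
The function $\cI$ is homogeneous, monotone and subadditive. It will be the entropy cost of a piece with mass $M$ and resistance $R$.

\begin{lemma}\label{lem:string}
(a) A string without end mass satisfies $\sum_j\cI(M_j,R_j)\ge\kappa/\sqrt\Lambda$.

(b) Suppose $\psi(\theta)=\inf(p-\theta\rho)$ over a set $\mathcal A$ of pairs $(\rho,p)$ with $\rho>0$. For every $\eta>0$ there are pairs $(\rho_j,p_j)\in\mathcal A$ and a string with densities $\rho_j$, end mass $M_0=\sqrt{\psi(\theta_*)/\theta_*}$ and $\Lambda<1$, such that
\[
\theta_*M_0+\sum_jp_jR_j\le\kappa+\eta .
\]
\end{lemma}

\begin{proof}
For $x\ge0$ let $\theta(x)$ be the largest $\theta\le\theta_*$ with $x^2\theta\le\psi(\theta)$. By Fubini's theorem, $\int_0^\infty\theta(x)\,dx=\kappa$.

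(a) By scaling we may assume $\Lambda=1$. If $f$ is the positive eigenfunction, then $x=-f'/f$ increases from $0$ to $\infty$ and satisfies $x'=\rho+x^2$. Integrating along the string,
\[
\kappa=\int\theta(x)(\rho+x^2)\le\int\big[\theta(x)\rho+\psi(\theta(x))\big]\le\sum_j\cI(M_j,R_j).
\]

(b) For $x\le M_0$ we have $\theta(x)=\theta_*$. For $x>M_0$ we have $\psi(\theta(x))=x^2\theta(x)$, which gives $\theta(x)=\inf_{\mathcal A}p/(\rho+x^2)$. Apply dominated convergence along a countable dense subset of $\mathcal A$. We obtain finitely many pairs with
\[
\theta_*M_0+\int_{M_0}^\infty\min\frac{p}{\rho+x^2}\,dx<\kappa+\eta .
\]
Divide $(M_0,\infty)$ into finitely many intervals such that one pair $(\rho_j,p_j)$ attains the minimum on the $j$th. Let $R_j$ be the integral of $1/(\rho_j+x^2)$ over that interval. The solution of $x'=\rho+x^2$, $x(0)=M_0$, then blows up exactly at the right endpoint, so $\Lambda=1$. Lengthening the last piece slightly makes $\Lambda<1$.
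\end{proof}

For a function $g$ on a connected graph and an interval $[a,b]\subset[\min g,\max g]$, let $g_{[a,b]}$ be $g$ truncated to that interval, and put
\[
R[a,b]=(b-a)^2/\cE(g_{[a,b]}),\qquad R[a,a]=0 .
\]
Since $\cE(g_{[a,c]})\ge\cE(g_{[a,b]})+\cE(g_{[b,c]})$, the Cauchy--Schwarz inequality gives $R[a,c]\le R[a,b]+R[b,c]$.

\begin{lemma}\label{lem:slice}
Given $K$ and $\eta>0$, there are $J$ and $B$ such that the following holds for large $s$. If $h$ is a trap, there are a function $g\ge0$ with maximum $1$, whose support $S$ is connected and contained in that of $h$, and levels $1=t_0>\dots>t_J=0$ with $|\partial\{g>t_j\}|\le B$, such that
\begin{equation}\label{eq:slice}
\sum_j\cI(M_j,R_j)\ge(1-\eta)\kappa s
\end{equation}
for every $\psi$ as above. Here $S_j=\{t_j<g\le t_{j-1}\}$, $M_j=\vol S_j$ and $R_j=R[t_j,t_{j-1}]$.
\end{lemma}

\begin{proof}
Normalize $\max h=1$. From $\cQ(h)\le2s^{-2}$ and $\|h\|^2\le Ks$ we get
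\[
1\le\int_0^1|\partial\{h>t\}|\,dt=\sum_{uv\in E}|h(u)-h(v)|\le\sqrt{Ks\,\cE(h)}\le2K .
\]
Consequently $\|h\|^2\ge s/(2K)$, and every interval of length $1/J$ contains a level crossed by at most $B=2KJ$ edges. Take such a level $t<1/J$. Passing to $(h-t)_+$ does not increase $\cE$, and lowers $\|h\|^2$ by at most $2Ks/J$. Restrict to the component of the support with least $\cQ$, and rescale to obtain $g$. Then $\cQ(g)\le(1+O(K^2/J))s^{-2}$, so for large $J$ the same estimates apply to $g$.

For $0<j<J$ choose such a level $t_j$ in $(1-j/J,1-(j-1)/J)$. On the string with pieces $(M_j,R_j)$, let $f$ fall linearly from $t_{j-1}$ to $t_j$ on the $j$th piece. Then $\int f'^2\le\cE(g)$ and $\int\rho f^2\ge\|g\|^2-4Ks/J$. Hence $\Lambda\le(1+O(K^2/J))s^{-2}$, and Lemma~\ref{lem:string}(a) applies.
\end{proof}

\section{Counting poor synchronizers}

We first take $\delta\ge3$, as in regular networks. Put $\theta_\delta=\frac12-\frac1\delta$ and $\ex X=\sum_{v\in X}(d_v/2-1)$, so that $\ex X\ge\theta_\delta\vol X$.

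A \emph{link} is a connected simple graph $H$, with degrees in the support of $P$, together with two vertex-disjoint edges that are not bridges. Its resistance $R(H)$ is the reciprocal of the least value of $\cE(f)$ when $f=1$ on the ends of the first edge and $f=0$ on the ends of the second. Define
\begin{equation}\label{eq:psi3}
\psi(\theta)=\inf_H\frac{\ex H-\theta\vol H}{R(H)},\qquad0\le\theta\le\theta_\delta .
\end{equation}
This function is nonnegative and nonincreasing. It is concave and upper semicontinuous, hence continuous. Moreover $\psi(0)>0$, since $R(H)\le|V(H)|$, and $\psi(\theta_\delta)=0$.

We \emph{join} two connected graphs as in \cite{ABJ}, by deleting an edge from each and reconnecting the four ends across. The result is connected if one of the deleted edges is not a bridge. Links are joined at their distinguished edges.

\begin{theorem}\label{thm:three}
Let $\mathbf d$ have distribution $P$, with $\delta\ge3$. Suppose $\eps\to0$ and $\eps=n^{-2\alpha+o(1)}$, where $0\le\alpha<1$. Then, with $\psi$ as in (\ref{eq:psi3}),
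\[
F_n(\eps)=n^{-(\kappa+o(1))/\sqrt\eps},\qquad
\kappa=\int_0^{(1-\alpha)\theta_\delta}\sqrt{\frac{\psi(\theta)}{\theta}}\,d\theta .
\]
\end{theorem}

\begin{proof}
Put $\theta_*=(1-\alpha)\theta_\delta$ and fix $\eta>0$.

\emph{Lower bound.} Apply Lemma~\ref{lem:string}(b) to the pairs $(\vol H/R(H),\ex H/R(H))$, obtaining links $H_j$ and a string with eigenfunction $f$. Begin with a connected $\delta$-regular graph on $v_0\sim M_0s/\delta$ vertices, omitted if $M_0=0$. Join to it successively $\lfloor R_js/R(H_j)\rfloor$ copies of $H_j$, for $j=1,\dots,J$, and then a connected realization of the remaining degrees.

Define $h=f(0)$ on the regular graph and $h=0$ on the last graph and at the last junction. At any other junction put $h=f(r/s)$, where $r$ is the total resistance of the preceding links, and extend $h$ harmonically in each link. Then $\cQ(h)=(\Lambda+o(1))s^{-2}$, so $\lambda_1\le\eps$.

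If the links have $v$ vertices in all, they can be placed in $(cn)^v$ ways. The regular graph can be chosen in at least $(cn/v_0)^{v_0}(cv_0)^{\delta v_0/2}$ ways, because a random $\delta$-regular pairing is simple and connected with probability bounded below \cite{Wormald}. Lemma~\ref{lem:rough}(b) counts the last graph. The chain of links has bounded degrees and boundedly many components, so it has at most $n^{O(1)}e^{O(s)}$ embeddings in the result. This bounds the overcounting. Therefore
\[
F_n(\eps)\ge n^{-s\sum p_jR_j-o(s)}\,(v_0/n)^{\theta_\delta\delta v_0}\ge n^{-(\kappa+\eta+o(1))s}.
\]

\emph{Upper bound.} Sum the estimate of Lemma~\ref{lem:rough}(a) over all graphs with $a=(M-b)/2$ edges on all sets of $v$ vertices and volume $M=o(n)$. The sum is at most
\begin{equation}\label{eq:dense}
\binom nv2^MM^{a}(C/n)^{a}\le C'^M(M/n)^{a-v}\le C'^M(M/n)^{\theta_\delta M-b/2}.
\end{equation}
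Since $\theta_\delta\ge1/6$, a set satisfying (\ref{eq:bad}) exists with probability at most
\[
\sum_{Ks\le M\le\eta_nn}(M/n)^{M/8}\le n^{-(1-\alpha)Ks/9}.
\]
Take $K$ large and $N=Ks\log n$ in Lemma~\ref{lem:trap}. It remains to bound the probability of a trap. Apply Lemma~\ref{lem:slice}, and fix a large $L\ge B$ and a much larger $L'$.

List $S$ in decreasing order of $g$. Cut the list after every initial segment with at most $L$ boundary edges, and call the resulting intervals \emph{cells}. Each $S_j$ is a union of cells. A cell is \emph{heavy} if its volume exceeds $L'$ or if it is the first cell of some $S_j$. Let $U$ be the union of the heavy cells, and let $X=S\setminus U$. A \emph{run} is a maximal interval of the list contained in $X$. The number $D$ of heavy cells and runs is at most $2Ks/L'+2J$, and $|\partial U|,|\partial X|\le LD\le\eta s$. We claim that
\begin{equation}\label{eq:cost}
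\ex X+\theta_*\vol U\ge(1-2\eta)\kappa s .
\end{equation}

To prove this, let $Y$ be a run, on which $g$ has minimum $a$ and maximum $b$. We first show that
\begin{equation}\label{eq:run}
\psi(\theta)R[a,b]\le\ex Y-\theta\vol Y+C_L\qquad(0\le\theta\le\theta_\delta).
\end{equation}
Let $Y^+$ be the set of vertices listed before $Y$, and let $Y^-=V\setminus(Y\cup Y^+)$. If an edge joins $Y^+$ to $Y^-$, then $R[a,b]\le1$ and (\ref{eq:run}) holds. Otherwise replace each of $Y^\pm$ by a \emph{cap} with the same number $i\le L$ of outgoing edges. A cap is a connected graph that contains a cycle, has degrees in the support of $P$, and has its outgoing edges at distinct vertices.

Caps of size bounded in terms of $L$ exist. For even $i$, delete $i/2$ disjoint edges outside a spanning tree of a large connected $\delta$-regular graph. If $i$ is odd, the support contains an odd degree; let $k$ be the least one. Take a cap with $i+k$ outgoing edges and attach a new vertex to $k$ of them.

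The replacement turns $Y$ into a link $H$ with one distinguished edge in each cap. Extending $g|_Y$ by $b$ and $a$ on the caps shows that $R[a,b]\le R(H)$. Now (\ref{eq:run}) follows from (\ref{eq:psi3}).

Apart from the ranges of the runs, the intervals $[t_j,t_{j-1}]$ consist of gaps containing no value of $g$ in their interior. A gap inside a heavy cell is crossed by more than $L$ edges and has $R\le1/L$. There are at most $D+J$ other gaps, each with $R\le1$. By subadditivity of $R$ and (\ref{eq:run}),
\[
\sum_j\cI(M_j,R_j)\le\ex X+\theta_*\vol U+\psi(0)Ks/L+C_L(D+J).
\]
With (\ref{eq:slice}), this proves (\ref{eq:cost}).

At most $L+L'$ edges pass over any point of the list. Read the half-edges of $X$ in order. Each one leaves $X$, opens an edge, or closes one of boundedly many open edges. So the ordered graph $G[X]$ has only $e^{O(s)}$ possible shapes, and each can be placed in at most $n^{|X|}$ ways. Apply Lemma~\ref{lem:rough}(a) to $G[X]\cup G[U]$, summing over $G[U]$ by (\ref{eq:dense}). A trap has probability at most the maximum, subject to (\ref{eq:cost}), of
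\[
e^{O(s)}\,n^{-\ex X+\eta s}\,(Ks/n)^{\theta_\delta\vol U}\le n^{-(1-2\eta)\kappa s+\eta s+o(s)} .
\]
Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

To evaluate the constant, put $\sigma=\delta-1$ for odd $\delta$ and $\sigma=2(\delta-2)$ for even $\delta$. We use the following result of Abdi and Ghorbani \cite{AG1,AG2}; see also \cite{Zhu}. The least algebraic connectivity, that is, gap of the combinatorial Laplacian, of a connected $\delta$-regular graph on $n$ vertices is $(\sigma+o(1))\pi^2/n^2$. For odd $\delta$ the same holds among all connected graphs of minimum degree $\delta$.

\begin{theorem}\label{thm:regular}
Let $\delta\ge3$.

(a) If $\delta$ is odd, or if $P(\delta)=1$, the constant in Theorem~\ref{thm:three} is
\[
\kappa=\frac{\delta-2}{2}\sqrt{\frac\sigma\delta}\,\Big(\arccos\sqrt\alpha+\sqrt{\alpha(1-\alpha)}\Big).
\]

(b) For $\delta$-regular graphs and fixed $0<\omega<\pi/2$,
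\[
F_n\!\left(\frac{4\sigma(\omega+\cot\omega)^2}{\delta n^2}\right)=n^{-(\delta/2-1)\beta n+o(n)},\qquad\beta=\frac{\omega}{\omega+\cot\omega}.
\]
\end{theorem}

\begin{proof}
(a) Join $N$ copies of a link $H$ and one copy of $K_{\delta+1}$. The function equal to $\cos(\pi i/N)$ at the $i$th junction and harmonic in the links shows that the algebraic connectivity is at most $(1+o(1))\pi^2/(N^2R(H)|V(H)|)$. By the cited result, $|V(H)|/R(H)\ge\sigma$.

Regular links approach this bound. Take a row of cliques whose sizes repeat the pattern $1,\delta-1,1$ for odd $\delta$, or $1,2,\delta-2$ for even $\delta$. Connect consecutive cliques completely and close the ends with regular caps. Each period has $\delta+1$ vertices and resistance $(\delta+1)/\sigma$.

Now $\ex H-\theta\vol H\ge\delta(\theta_\delta-\theta)|V(H)|$, with equality for $\delta$-regular $H$. Hence $\psi(\theta)=\sigma\delta(\theta_\delta-\theta)$, and integration gives (a).

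(b) Here $2s=n\sqrt{\delta/\sigma}/(\omega+\cot\omega)$. For large $K$, the positive and negative parts of an eigenfunction are traps with disjoint supports. The proof of (\ref{eq:cost}) is deterministic and valid for any $0<\theta_*\le\theta_\delta$. Apply it to both traps with $\theta_*=\theta_\delta\sin^2\omega$. If the two sets $X$ have $v$ vertices together, adding the inequalities gives
\[
v+(n-v)\sin^2\omega\ge(1-2\eta)\,n\,\frac{\omega+\sin\omega\cos\omega}{\omega+\cot\omega},
\]
that is, $v\ge(\beta-O(\eta))n$. As before, the graphs induced on the two sets can be chosen in $e^{O(n)}n^v$ ways. The remaining half-edges can be paired in $e^{O(n)}n^{\delta(n-v)/2+O(\eta n)}$ ways. Since $W=e^{O(n)}n^{\delta n/2}$, the upper bound follows.

For the lower bound take $\omega'$ slightly larger than $\omega$, with corresponding $\beta'$. Form a chain of $\beta'n+O(1)$ vertices from copies of a link with $|V(H)|/R(H)$ near $\sigma$. Join a connected regular graph to each end, the two sharing the remaining vertices equally up to $O(1)$. Use the function $\sin\omega'x$, $-1\le x\le1$, along the chain, and extend it by constants. This gives
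\[
\lambda_1\le(1+o(1))\frac{|V(H)|}{R(H)}\,\frac{4(\omega'+\cot\omega')^2}{\delta n^2}.
\]
This is below the threshold, because $\omega+\cot\omega$ is decreasing. There are at least $e^{-O(n)}n^{\beta'n+\delta(1-\beta')n/2}$ such pairings.
\end{proof}

\begin{description}
\item[Remark.] As $\omega$ varies, part (b) covers every threshold $a/n^2$ with $a$ above the extremal value $\sigma\pi^2/\delta$.
\end{description}

Next we allow small degrees, which includes the full sequences of \cite{ABJ}. If $\delta=1$, the function $t/\phi(t)$ equals $1$ at $\xi$ and at $1$. Since $\phi$ is strictly convex, it increases up to a unique maximum at some $\tau\in(\xi,1)$. We now define $\psi$ parametrically by
\begin{equation}\label{eq:psi1}
e^{2\theta}=\frac t{\phi(t)},\qquad e^{-\psi(\theta)}=\frac{t\phi'(t)}{\phi(t)},\qquad\xi\le t\le\tau,
\end{equation}
and let $\theta_*$ correspond to $t=\tau$. Then $\psi$ is strictly decreasing and $\psi(\theta_*)=0$. If $\delta=2$, put $\theta_*=\frac12\log(1/q_2)$, and in the following lemma read $\cI(M,\ell)$ as $\theta_*M$.

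\begin{lemma}\label{lem:trees}
Let $\mathbf d$ have distribution $P$, with $\delta\le2$. Fix $J\ge1$ and $u_0\ge0$, and suppose $M=M_1+\dots+M_J\to\infty$, $M=o(n)$ and $b=o(M)$. Consider connected sets $S$ with $|\partial S|=b$ and cycle rank at least $u_0$, partitioned into connected sets $S_j$ of volume $M_j$, where $S_j$ contains a path on $\ell_j\ge1$ vertices. The probability that $G$ has such a set is at most
\[
n^{1-u_0}\exp\Big(-\sum_j\cI(M_j,\ell_j)+o(M)\Big).
\]
\end{lemma}

\begin{proof}
Let $\phi_n$ be the series $\phi$ with $q_k$ replaced by $kn_k/(\mu(1-\xi^k))$. These coefficients converge to $(q_k)$ in $\ell^1$.

Fix $\eta>0$ and $j$. For $\delta=1$, let $\theta$ attain the maximum in $\cI(M_j,\ell_j)$, and take $t$ from (\ref{eq:psi1}). For $\delta=2$, take $\theta=\theta_*$, a small fixed $t>0$, and $\ell_j=1$. Put $z=e^{2\theta-\eta}$. There is $\zeta=\zeta(\eta)>0$ such that $\zeta+z\phi_n(t)\le t$ for large $n$. For $\delta=1$ we also have $z\phi_n'(t)\le e^{-\psi(\theta)}$.

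Choose a spanning tree $\Gamma_j$ of $S_j$ containing the path, rooted at the first vertex of the path. If it leaves $a_j$ half-edges unpaired, give it the weight $Z(\Gamma_j)z^{|S_j|}\zeta^{a_j}$. The total weight of everything that can hang from one half-edge is at most $t$, as one sees by iterating $y\mapsto\zeta+z\phi_n(y)$ from $0$. The root contributes at most $Cn$, and each inner vertex of the path at most $z\phi_n'(t)$. Since $2|S_j|=M_j+2-a_j$, for each value of $a_j$ we obtain
\[
\sum_{\Gamma_j}Z(\Gamma_j)\le Cn\,C_\eta^{a_j}\,e^{-\cI(M_j,\ell_j)+\eta M_j}.
\]

If $G[S]$ has cycle rank $u$, it has $y=u+J-1$ edges outside these trees, and $\sum a_j=2y+b$. These edges can be chosen in at most $2^{2y+b}M^y$ ways, and each contributes $1/\mu$ to $Z$. By Lemma~\ref{lem:sharp}, the probability is at most
\[
n^Je^{-\sum\cI(M_j,\ell_j)+\eta M+o(M)}\sum_{y\ge u_0+J-1}(C_\eta M/n)^y .
\]
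The series is of the order of its first term, and $\eta$ is arbitrary.
\end{proof}

With $J=1$, the lemma shows that a set satisfying (\ref{eq:bad}) exists with probability at most $ne^{-\theta_*Ks/2}$. We take $K$ large and $N=Ks$ in Lemma~\ref{lem:trap}. For the upper bounds below it then suffices to estimate the probability of a trap.

\begin{theorem}\label{thm:one}
Let $\mathbf d$ have distribution $P$, with $\delta=1$, and put
\[
\kappa=\frac1{\sqrt2}\int_\xi^\tau\sqrt{\frac{\log\big(\phi(t)/(t\phi'(t))\big)}{\log\big(t/\phi(t)\big)}}\left(\frac1t-\frac{\phi'(t)}{\phi(t)}\right)dt .
\]
If $n^2\eps\to\infty$ and $\eps\le\kappa^2/\log^2n$, then
\[
F_n(\eps)=n\,e^{-(\kappa+o(1))/\sqrt\eps}.
\]
Moreover, $\lambda_1(G)\log^2n\to\kappa^2$ in probability.
\end{theorem}

\begin{proof}
The constant is that of (\ref{eq:kappa}) for the function (\ref{eq:psi1}).

\emph{Upper bound.} Apply Lemma~\ref{lem:slice} to a trap. A path from a maximum of $g$ to $V\setminus S$ has a segment leading from $\{g\ge t_{j-1}\}$ to $\{g\le t_j\}$ whose inner vertices lie in $S_j$. If there are $\ell$ inner vertices, the Cauchy--Schwarz inequality gives $R_j\le\ell+1$. The sets $S_j$ have boundedly many components, since each component has a boundary edge. Apply Lemma~\ref{lem:trees} to the partition of $S$ into these components. By (\ref{eq:slice}) and subadditivity, their values of $\cI$ sum to at least $(1-\eta)\kappa s-O(1)$. There are $s^{O(1)}$ choices of volumes and path lengths. Hence $F_n(\eps)\le ne^{-(\kappa-o(1))s}$ whenever $s\to\infty$ and $s=o(n)$.

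\emph{Lower bound.} Give a plane tree the weight $w=\prod q_{d_v}$, where degrees include outgoing half-edges. A \emph{bead} is a vertex with a parent half-edge, one distinguished free child half-edge, and a finite plane tree attached to each other child half-edge. Its volume is twice its number of vertices. With $z=e^{2\theta}$, the sum of $wz^{|T|}$ over finite plane trees $T$ is the least solution $t$ of $t=z\phi(t)$. Therefore
\[
\sum_{\text{beads}}w\,e^{\theta\vol}=z\phi'(t)=e^{-\psi(\theta)} .
\]
For a finitely supported probability distribution $\nu$ on beads of positive weight, let $\rho$ be the mean volume and $p=\sum\nu\log(\nu/w)$. The Gibbs variational principle gives $\inf_\nu(p-\theta\rho)=\psi(\theta)$. Lemma~\ref{lem:string}(b) thus provides distributions $\nu_j$ and a string with eigenfunction $f$ and no end mass.

Starting from a leaf, connect $\lfloor R_js\rfloor$ independent beads of distribution $\nu_j$ in a row, for $j=1,\dots,J$. By the law of large numbers, two things hold with probability tending to one. The function equal to $f(0)$ at the leaf and to $f(i/s)$ on the $i$th bead has $\cQ=(\Lambda+o(1))s^{-2}$. Also, the weight of the outcome is at least its probability times $e^{-(\kappa+\eta+o(1))s}$. Each tree arises from $O(s)$ outcomes. We obtain a family $\mathcal F$ of plane trees, with bounded degrees and at most $Cs$ vertices, of total weight at least $e^{-(\kappa+\eta+o(1))s}$. A pendant copy of any of them forces $\lambda_1\le\eps$.

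Condition on the $2$-core of $G$, its maximal subgraph of minimum degree at least two. The other vertices form a uniform plane forest attached to the free half-edges of the core. By the cycle lemma \cite[Chapter 6]{Pitman}, their depth-first order, read cyclically, is a uniform cyclic order. Consecutive vertices whose degrees spell the depth-first list of a tree form a pendant copy of that tree.

Let $f_k$ be the share of degree $k$ in the forest, so that $f_1\ge n_1/n$. For $k\ge2$ in the support, count the vertices of degree $k$ adjacent to $k-1$ leaves. With probability tending to one, their number is $n_1f_kf_1^{k-2}+o(n)$ by Chebyshev's inequality, and $n_1q_kq_1^{k-2}+o(n)$ by Lemma~\ref{lem:local}(a). Thus $f_kf_1^{k-2}\to q_kq_1^{k-2}$ in probability. A pendant tree has $\sum(d_v-2)=-1$, so $\prod f_{d_v}=e^{o(s)}w$ uniformly on $\mathcal F$.

Reveal $\lceil n/s^2\rceil$ successive blocks of length $Cs$ in the cyclic order. They contain $o(n)$ vertices. Given the earlier blocks, each block therefore begins with a tree of $\mathcal F$ with probability at least $e^{-(\kappa+2\eta)s}$. Hence
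\[
F_n(\eps)\ge(1-o(1))\big(1-\exp(-ne^{-(\kappa+3\eta)s})\big).
\]
Together with the upper bound, this proves both assertions.
\end{proof}

In the remaining case there is a parity effect.

\begin{theorem}\label{thm:two}
Let $\mathbf d$ have distribution $P$, with $\delta=2$. Put $\kappa=\frac\pi{\sqrt2}\log\frac{\bar d}{2P(2)}$, and let $k$ be the least odd degree in the support. If $n^2\eps\to\infty$ and $\eps\le\kappa^2/\log^2n$, then
\[
F_n(\eps)=n\,e^{-(\kappa+o(1))/\sqrt\eps}+n^{(3-k)/2}\,e^{-(\kappa/2+o(1))/\sqrt\eps},
\]
where the second term is absent if all degrees are even.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Apply Lemma~\ref{lem:slice} to a trap. Let $i=1$ if some level set $\{g>t\}$, $0\le t<1$, has a single boundary edge, and $i=2$ otherwise. The function $g_{[t_j,t_{j-1}]}$ varies on at most $M_j/2+2B$ edges and has total variation at least $i(t_{j-1}-t_j)$. So $R_j\le M_j/(2i^2)+O(1)$. Taking $\psi(\theta)=2i^2(\theta_*-\theta)$ in (\ref{eq:slice}), we get
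\[
\theta_*\vol S\ge(1-\eta)\,i\kappa s/2-O(1).
\]
A level set with one boundary edge is connected and contains a vertex of odd degree. Its cycle rank $u$ satisfies $2u-1=\sum(d_v-2)\ge k-2$. Now apply Lemma~\ref{lem:trees} with $J=1$, taking $u_0=0$ if $i=2$ and $u_0=(k-1)/2$ if $i=1$.

\emph{Lower bound.} A \emph{thread} is a maximal path of at least two vertices of degree two. Condition on the graph obtained by suppressing the inner vertices of all threads. If there are $a$ threads and $N$ suppressed vertices, these vertices are distributed as in a uniform ordering of $N$ objects and $a-1$ separators. By Lemma~\ref{lem:local}(a), except with exponentially small probability, $N/n_2$ and $(N+a)/n_2$ are as close as we wish to $q_2^2$ and $q_2$. Thus $\ell=o(n)$ given positions contain no separator with probability at least $(q_2-\eta)^\ell$, even after $o(n)$ other positions are revealed. A thread with $\ell=\lceil(1+\eta)\pi s/\sqrt2\rceil$ vertices forces $\lambda_1\le\eps$, by a sine test function. Revealing blocks as in the previous proof gives the first term.

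For the second term, consider a vertex of degree $k$ that forms $(k-1)/2$ triangles with vertices of degree two, and whose remaining edge leads into a thread. Including the first two vertices of the thread, this subgraph has $|V|-|E|=(3-k)/2$. Let $Y$ be the number of its copies. Replacing a copy by a leaf and using Lemma~\ref{lem:rough}(b) gives $\mathbb EY\ge cn^{(3-k)/2}$. Distinct copies in a large connected graph are disjoint, so Lemma~\ref{lem:rough}(a) gives $\mathbb EY^2\le Cn^{(3-k)/2}$. Hence $\Pr(Y\ge1)\ge cn^{(3-k)/2}$.

This event is determined by the suppressed graph. Given that graph, and outside the exceptional event above, the thread of a chosen copy has at least $\ell/2$ vertices with probability at least $(q_2-\eta)^{\ell/2}$. A cosine along the thread, constant on the triangles, then gives $\lambda_1\le\eps$.
\end{proof}

\begin{description}
\item[Example.] Take cubic graphs and the threshold $\eps=4/m=8/(3n)$ of \cite{ABJ}. Then $\alpha=1/2$, and Theorem~\ref{thm:regular}(a) gives $\kappa s=(\pi+2)\sqrt n/16$. This rate is attained by a cubic graph on about $\sqrt n/2$ vertices, attached to the rest of the network through a chain of about $\pi\sqrt n/8$ vertices. The two parts contribute $\sqrt n/8$ and $\pi\sqrt n/16$ to the exponent. A chain alone would need $\pi\sqrt n/4$ vertices and would give the larger exponent $\pi\sqrt n/8$.
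\end{description}

\section{Discussion and conclusion}

A degree distribution does not fix the spectral gap, but in the ranges treated here it does fix, on the logarithmic scale, the frequency of small gaps. At the threshold $4/m$ this frequency is $e^{-\Theta(\sqrt n)}$ if degree one or two occurs, and $e^{-\Theta(\sqrt n\log n)}$ otherwise. By Lemma~\ref{lem:local}(b), graphs consisting of two halves joined by a few edges have frequency at most $e^{-cn}$. This explains why the count of such splittings attempted in \cite{ABJ} could not settle the question: nearly all poor synchronizers owe their small gap to a set of order $\sqrt n$ vertices.

The form of the answer is governed by the low degrees. For odd $\delta\ge3$ even the constant depends only on $\delta$ and $\alpha$. Thus a finite-mean power law with minimum degree three has the same rate of poor synchronizers as the cubic graphs. Once leaves occur, the whole distribution enters through (\ref{eq:phi}).

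Some cases remain open. For irregular distributions with even $\delta\ge4$ we have not evaluated the infimum (\ref{eq:psi3}). We have not treated $\eps=n^{-2+o(1)}$ for $\delta\ge3$, apart from Theorem~\ref{thm:regular}(b), or $\eps=O(n^{-2})$ for $\delta\le2$. Distributions of mean two or of infinite mean are also outside our assumptions.

\end{document}
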